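# Local Minima in the Design of Principal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—A principal curve of length $L$ minimizes the expected squared distance to a random vector among all curves of length at most $L$. The problem is nonconvex, and descent methods can only be expected to find local minima. We ask how bad a local minimum can be. For a broad class of densities in any dimension $d\ge2$, we prove that every local minimum is within a constant factor of the global one, uniformly in $L$. In particular, all local minima have loss of the optimal order $L^{-2/(d-1)}$. The class contains Gaussian mixtures, curves observed in Gaussian noise, and uniform distributions on unions of pixels. The support may be disconnected, in which case the corresponding statement for vector quantizers is false. For regular positive unimodal densities, the factor is asymptotically bounded in terms of $d$ alone. We deduce a guarantee for local search on training data, and we show that there is no such guarantee for critical points or uniformly over all distributions.

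**Index Terms**—Principal curves, local minima, second variation, vector quantization, unsupervised learning.

## 1 INTRODUCTION

The first principal component line of a random vector $X$ in $\mathbb R^d$ is the line closest to $X$ in mean square. Finding it is a nonconvex problem, but a benign one, since every local minimum is global. Hastie and Stuetzle [1] introduced principal curves as a nonlinear counterpart of this line. Kégl, Krzyżak, Linder, and Zeger [2] (hereafter KKLZ) redefined them by a minimization problem. Writing $l(f)$ for the length of a curve $f$, let
$$\Delta(f)=E\min_t\|X-f(t)\|^2,\qquad \Delta^*(L)=\inf\{\Delta(f):l(f)\le L\}.$$
KKLZ proved that the infimum is attained and that, for bounded $X$, it is approached by empirically optimal polygonal lines. Their practical algorithm uses descent in place of a global search. On a long spiral it fails, and they attribute the failure to a local minimum [2, Section 4.2]. This suggests a question about their criterion: *how much larger than $\Delta^*(L)$ can the loss of a local minimum be?*

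Subsequent theory has mostly concerned global minima. Biau and Fischer [3] studied model selection. Lu and Slepčev [4] and Delattre and Fischer [5] proved curvature bounds and planar injectivity, and [5] contains an Euler–Lagrange equation. Mosconi and Tilli [6] found the asymptotic behavior of the global minimum for the related problem in which curves are replaced by connected sets.

Less is known about local minima. Duchamp and Stuetzle [7] showed that regular planar curves satisfying the original definition of [1] are saddle points. Kirov and Slepčev [8] computed when a straight piece of a length-penalized curve is linearly stable, and they introduced multiple curves partly to escape local minima of high energy. For quantization by points of equal weight, Mérigot, Santambrogio, and Sarrazin [9] bounded the energy of critical configurations whose points are well separated. We know of no earlier result showing even that the loss of all locally optimal curves tends to zero as $L\to\infty$.

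In this paper, we show that this loss tends to zero at the optimal rate. In Section 2 (Theorem 1), we state that local minima are optimal up to a factor independent of $L$. Theorem 2 bounds the factor for long curves by an explicit functional of the density. Nothing is assumed about the smoothness of the curve, its self-intersections, or the spacing of its strands. Section 3 develops the main tool, a stability inequality that limits the number of large holes a curve can leave. Section 4 describes two failure modes. The proofs are completed in the appendices.

## 2 LOCALLY OPTIMAL CURVES WITH A LENGTH CONSTRAINT

Throughout, $d\ge2$ and $L>0$. A *curve* is a continuous map from a compact interval to $\mathbb R^d$. The Fréchet distance between two curves is
$$d_F(f,g)=\inf_{\alpha,\beta}\max_t\|f(\alpha(t))-g(\beta(t))\|,$$
where $\alpha$ and $\beta$ are continuous nondecreasing maps of $[0,1]$ onto the two parameter intervals.

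**Definition 1.** *A curve $f$ with $l(f)\le L$ is locally optimal for length $L$ if, for some $\varepsilon>0$, we have $\Delta(g)\ge\Delta(f)$ whenever $l(g)\le L$ and $d_F(f,g)\le\varepsilon$. The supremum of $\Delta(f)$ over all such $f$ is denoted by $\overline\Delta(L)$.*

This is a weak requirement. The radius $\varepsilon$ may depend on $f$, and competitors may not cut and reconnect the curve. A local minimum of a penalized criterion, such as $\Delta(f)+\mu\, l(f)$ or $\Delta(f)+\mu\, l(f)^2$ with $\mu>0$, is locally optimal for its own length.

We assume that $X$ has a density $p$ of one of two kinds.

**(A)** $p$ is a finite sum $\sum_i h_i1_{K_i}$, where each $K_i$ is a compact convex set with nonempty interior and $h_i$ is positive and Lipschitz on $K_i$.

**(B)** $p$ is positive, locally Lipschitz, and continuously differentiable outside a closed null set. Moreover, $\|\nabla\log p(x)\|$ is bounded by a polynomial in $\|x\|$, and all moments of $X$ are finite.

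Condition (A) covers uniform distributions on convex bodies, histograms, and pixel templates. Condition (B) covers finite mixtures of Gaussian and Laplacian densities. It also covers the model used in the experiments of KKLZ, in which Gaussian noise is added to a random point of a generating curve.

**Theorem 1.** *Assume (A) or (B). There is a constant $C$, depending only on $p$, such that*
$$\overline\Delta(L)\le C\,\Delta^*(L)\qquad\text{for all }L>0.$$
*Both sides are of exact order $L^{-2/(d-1)}$ as $L\to\infty$.*

**Remark (Comparison with vector quantization).** KKLZ modeled their definition on that of an optimal quantizer, but Theorem 1 is false for quantizers. Let $X$ be uniform on two distant unit cubes. Put one codepoint at the center of the first cube and an optimal codebook of size $k-1$ in the second. This is a local minimum with distortion at least $d/24$ for every $k$, while the optimal distortion tends to zero. A codepoint cannot pass between the cubes by a small motion. Length can, because a curve can be shortened in one place and extended in another.

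For densities of the second kind, we can say how the factor depends on $p$. Let
$$q=p^{\frac{d-1}{d+1}},\qquad Z=\int q,\qquad \kappa(p)=\inf_{a\in\mathbb R^d}\frac1{dZ}\int\langle a-x,\nabla q(x)\rangle_+\,dx .$$
These integrals are finite by Hölder's inequality. Integration by parts gives $\int\langle a-x,\nabla q\rangle=dZ$. Hence $\kappa(p)\ge1$, with equality if $p$ is *unimodal*, that is, nonincreasing along all rays from some point.

**Theorem 2.** *Assume (B). There is a constant $C_d$, depending only on $d$, such that*
$$\limsup_{L\to\infty}\frac{\overline\Delta(L)}{\Delta^*(L)}\le C_d\,\kappa(p)^{2/(d-1)}.$$
*In particular, the limit superior is at most $C_d$ for every unimodal density satisfying (B).*

The theorems have a consequence for learning. Let $\Delta_n$ be the average squared distance over $n$ independent copies of $X$. Let $\mathcal S_k$ be the set of polygonal lines with at most $k$ segments and length at most $L$.

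**Corollary 1.** *Assume (A) or (B), fix $L$ and $\varepsilon>0$, and let $k_n\to\infty$. Suppose that $f_n\in\mathcal S_{k_n}$ minimizes $\Delta_n$ among the members of $\mathcal S_{k_n}$ within Fréchet distance $\varepsilon$ of itself. Then, with probability one,*
$$\limsup_{n\to\infty}\Delta(f_n)\le C\,\Delta^*(L),$$
*where $C$ is the constant of Theorem 1.*

Note that $C$ does not depend on the search radius or on the initialization. The proofs of these three results are given in Appendix B.

## 3 THE STABILITY ARGUMENT

In this section, $X$ has any density $p$ with finite second moments, and $f$ is locally optimal for length $L$. The lemmas are proved in Appendix A. We write $|V|$ for Lebesgue measure. The letters $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

Let $t(x)$ be the largest parameter minimizing $\|x-f(t)\|$, and put
$$\pi(x)=f(t(x)),\qquad \delta(x)=\|x-\pi(x)\|,\qquad T=t(X),\qquad Y=\pi(X).$$
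We use three standard facts. The function $t$ is upper semicontinuous, and hence Borel. The identity $\nabla\delta^2(x)=2(x-\pi(x))$ holds almost everywhere. Finally,
$$M(x,y):=\langle\pi(y)-\pi(x),y-x\rangle\ge0, \tag{1}$$
as one sees by adding the two nearest-point inequalities.

### 3.1 The First Variation

The following lemma is a version for local minima of the equation in [5].

**Lemma 1.** *We have $l(f)=L$. If $f$ is parametrized by arc length on $[0,L]$, there is a $\lambda\ge0$ such that, for every Lipschitz $\phi:[0,L]\to\mathbb R^d$,*
$$E\langle X-Y,\phi(T)\rangle=\lambda\int_0^L\langle f',\phi'\rangle\,dt. \tag{2}$$

We use this parametrization from now on. The multiplier $\lambda$ can be viewed as the tension of the curve. Taking $\phi=f-a$ gives
$$\lambda L=E\langle X-Y,Y-a\rangle\qquad\text{for all }a\in\mathbb R^d. \tag{3}$$
Let $\sigma^2=E\|X-EX\|^2$, and let $D$ be the diameter of the curve. By (3), $\sigma^2=\Delta(f)+2\lambda L+E\|Y-EX\|^2$. Using (3) again, with $a=EX$ and with $a$ on the curve, we obtain
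$$\Delta(f)\le\sigma^2,\qquad \lambda L\le\sigma\min\{\sqrt{\Delta(f)},D\},\qquad \delta(x)\le\|x-EX\|+\sigma. \tag{4}$$

### 3.2 The Second Variation

For a scalar or vector Lipschitz function $\phi$, define
$$\|\phi\|_*^2=E\|\phi(T)\|^2+\lambda\int_0^L\|\phi'\|^2dt .$$
This is the second-order cost of moving the curve by $\phi$ while every point keeps its projection index. Changing the indices produces a gain, and at a local minimum the gain cannot exceed the cost. To express this, let
$$A_\phi(x)=\langle x-\pi(x),\phi(t(x))\rangle,$$
$$G_\phi(x,y)=A_\phi(y)-A_\phi(x)-\int_0^1\big\langle\phi\big(t(x+\theta(y-x))\big),\,y-x\big\rangle\,d\theta .$$

**Lemma 2.** *Let $U$ be a bounded open set on which $p\ge s>0$. For $h\ne0$, let $U_h$ be the set of $x$ such that the segment $[x,x+h]$ lies in $U$. If $\phi$ is Lipschitz and $\int\langle f',\phi'\rangle=0$, then*
$$s\int_{U_h}\frac{G_\phi(x,x+h)^2}{M(x,x+h)}\,dx\le\|\phi\|_*^2,$$
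*where $0/0=0$ and $a/0=\infty$ for $a>0$.*

The inequality accounts for points whose projections slide along the curve, which is the effect computed in [8]. It also accounts for points whose projections jump to another strand.

### 3.3 Counting Holes

The first-order condition forces the points that project to a short arc to lie, on average, near a hyperplane.

**Lemma 3.** *Let $I\subset[0,L]$ be a nonempty interval of length at most $\ell$, where $0<\ell\le D/2$, and let $m=P\{T\in I\}$. There is a hyperplane $H$, within distance $3\ell/2$ of every point of $f(I)$, such that*
$$E[\operatorname{dist}(X,H);\,T\in I]\le3m\ell+8\lambda .$$

Call an open ball $B(x_0,\rho)$ an *$(s,\rho)$-hole* if $p\ge s>0$ on the ball and $\delta(x_0)\ge2\rho$. When the tension is small, Lemma 3 implies that a hole is shared among many arcs. Moving these arcs independently produces a large gain in Lemma 2. This leads to our main estimate.

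**Lemma 4.** *There is a $c_0\in(0,1/8]$, depending only on $d$, with the following property. Let $B_1,\dots,B_N$ be disjoint $(s,\rho)$-holes. Let $\zeta:[0,L]\to[0,1]$ be Lipschitz, with $\zeta(t(x))=1$ for all $x\in\bigcup_iB_i$. If*
$$0<w\le c_0\rho\qquad\text{and}\qquad\lambda\le c_0s\rho\,w^{d-1}\min\{w,D\},$$
*then $Ns\rho^{d+2}\le C_d\,w^2\|\zeta\|_*^2$.*

We mostly use the lemma in the following form. Suppose that $\eta>0$ and $\lambda\le\eta^{d+1}$, and put $r_s=c_0^{-1}\eta\,s^{-1/(d+1)}$. The choice $w=c_0\rho\,(r_s/\rho)^{1+1/d}$ gives $c_0s\rho w^d=\eta^{d+1}$. Therefore,
$$Ns\rho^d\le C_d\Big(\frac{r_s}\rho\Big)^{2+2/d}\|\zeta\|_*^2\qquad\text{whenever }r_s\le\rho\le D. \tag{5}$$

### 3.4 Bounding the Tension

Here is an outline of the rest of the argument. Since the exponent in (5) exceeds two, summation over dyadic radii bounds the mean of $\delta^2$ by a multiple of $\lambda^{2/(d+1)}$. On the other hand, integration by parts in (3) bounds $\lambda L$ by a weighted mean of $\delta^2$. This is a dilation argument of Pohozaev type [10]. Together, the two bounds give $\lambda=O(L^{-(d+1)/(d-1)})$ and hence $\Delta(f)=O(L^{-2/(d-1)})$. The cutoff $\zeta$ is needed to treat the jumps of $p$ under (A) and its tails under (B).

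## 4 FAILURE MODES

### 4.1 Critical Points

Equation (2) alone gives no guarantee. Let $X$ be a centered nondegenerate Gaussian vector whose first coordinate $X^{(1)}$ is its first principal component. The centered segment of length $L$ on the first axis satisfies (2) with $\lambda=E(X^{(1)}-L/2)_+$. For every $L$, its loss is at least the second eigenvalue of the covariance matrix.

### 4.2 Concentrated Distributions

The constant in Theorem 1 must depend on the distribution.

**Proposition 1.** *There are arbitrarily large $L$, and for each of them a distribution on finitely many points of a fixed ball, such that $\Delta^*(L)=0$ and $\overline\Delta(L)\ge1$. If independent $N(0,\tau^2I)$ noise is added and $\tau$ is small enough, then $\Delta^*(L)\le d\tau^2$ and $\overline\Delta(L)\ge1/2$.*

**Proof.** In a coordinate plane, let $f$ be the zigzag with vertices $v_i=((-1)^i,i/k)$, $0\le i\le k$, and let $L=l(f)\ge2k$. Let $u_i$ be the unit vector from $v_{i-1}$ toward $v_i$, with $u_0=u_{k+1}=0$. Give equal weights to the points $x_i=v_i+u_i-u_{i+1}$. All but two of them lie on two vertical unit segments, so $\Delta^*(L)=0$ for large $k$.

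The vertex $v_i$ is the unique point of $[-1,1]\times[0,1]$ nearest to $x_i$, and $\|x_i-v_i\|\ge1$. Hence $\Delta(f)\ge1$. Suppose that $l(g)\le L$ and $d_F(f,g)\le\varepsilon$, and let $y_i$ be a projection of $x_i$ to $g$. For small $\varepsilon$, these projections occur along $g$ in the order of their indices, because $f$ is injective. Thus $\sum\|y_i-y_{i-1}\|\le L$. Summation by parts gives
$$(k+1)\big(\Delta(g)-\Delta(f)\big)=\sum_{i=0}^k\|y_i-v_i\|^2+2\Big(L-\sum_{i=1}^k\langle u_i,y_i-y_{i-1}\rangle\Big)\ge0 .$$
Equality forces $y_i=v_i$ for all $i$, and then $d_F(f,g)=0$. So $f$ is a strict local minimum.

By the Arzelà–Ascoli theorem, the curves $g$ just considered form a compact set under $d_F$. Adding the noise changes every $\sqrt{\Delta(g)}$ by at most $\tau\sqrt d$. For small $\tau$, the new minimum over this set is therefore at least $1/2$ and is attained at distance less than $\varepsilon$ from $f$. The minimizer is locally optimal. A curve through all the $x_i$ has loss at most $d\tau^2$. $\square$

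## 5 CONCLUSION

For the densities considered here, all local minima of the length-constrained criterion have the same order of loss as the global minimum. This holds in every dimension and does not require unimodality or a connected support.

The guarantee concerns the loss, and it does not imply that a generating curve is recovered. It also does not cover the KKLZ algorithm itself, which penalizes angles and moves one vertex at a time. We have not optimized the constants. We do not know whether the factor $\kappa(p)$ in Theorem 2 is necessary, or whether $\overline\Delta(L)/\Delta^*(L)$ tends to one for some density.

## APPENDIX A

**Proof of Lemma 1.** The curve is a null set, so some point $x_0$ of the support of $X$ lies off it. If $l(f)<L$, insert a short excursion from $\pi(x_0)$ toward $x_0$ and back. (A similar device is used in [5].) This increases no distance and decreases the distances near $x_0$, contradicting local optimality.

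For Lipschitz $g:[0,L]\to\mathbb R^d$, let
$$Q(g)=E\|X-g(T)\|^2,\qquad \mathcal E(g)=\int_0^L\|g'\|^2dt .$$
We have $Q\ge\Delta$, with equality at $f$. Also, $\mathcal E(g)\le L$ implies $l(g)\le L$. Hence $f$ is a local, and therefore global, minimizer of the convex function $Q$ on the convex set $\{\mathcal E\le L\}$. Since $\mathcal E(0)<L$, the Lagrange multiplier theorem for convex programs provides $\lambda\ge0$ such that $f$ minimizes $Q+\lambda\mathcal E$. Differentiation gives (2). $\square$

**Proof of Lemma 2.** Put
$$g_\varepsilon=\big(1+\varepsilon^2\mathcal E(\phi)/L\big)^{-1/2}(f+\varepsilon\phi).$$
Then $\mathcal E(g_\varepsilon)=L$, and $g_\varepsilon-f=\varepsilon\phi+O(\varepsilon^2)$ in Lipschitz norm. Since $f$ minimizes the quadratic function $Q+\lambda\mathcal E$,
$$Q(g_\varepsilon)=\Delta(f)+\|g_\varepsilon-f\|_*^2=\Delta(f)+\varepsilon^2\|\phi\|_*^2+O(\varepsilon^3). \tag{A.1}$$

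Let $e=h/\|h\|$. A subscript $e$ denotes the component along $e$, and $\partial$ denotes the derivative along $e$. Let $\chi$ be a bounded Borel function that vanishes outside $U$ and is uniformly Lipschitz on lines parallel to $e$. For small $\varepsilon$, the map $x\mapsto x-\varepsilon\chi(x)e$ is an increasing bi-Lipschitz bijection on each such line. It fixes the complement of $U$, so it maps $U$ onto itself.

Split $p$ into $p-s1_U$ and $s1_U$. In the first part, assign the index $t(x)$ to $x$. In the second, assign it to $x-\varepsilon\chi(x)e$. A change of variables gives
$$\Delta(g_\varepsilon)\le Q(g_\varepsilon)+s\int_U\Big[\|x-\varepsilon\chi e-g_\varepsilon(t(x))\|^2(1-\varepsilon\,\partial\chi)-\|x-g_\varepsilon(t(x))\|^2\Big]dx .$$
Since $\partial\delta^2=2(x-\pi)_e$, the integrand equals, almost everywhere and with a uniform remainder,
$$-\varepsilon\,\partial(\chi\delta^2)+\varepsilon^2\Big[\partial(x_e\chi^2)-\pi_e\,\partial(\chi^2)+2A_\phi\,\partial\chi+2\chi\,\phi_e(t(x))\Big]+O(\varepsilon^3).$$
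The two total derivatives integrate to zero. By (A.1) and local optimality,
$$s\int\Big[\pi_e\,\partial(\chi^2)-2A_\phi\,\partial\chi-2\chi\,\phi_e(t(x))\Big]dx\le\|\phi\|_*^2. \tag{A.2}$$

Fix $\tau>0$ and define the bounded function
$$b(x)=\|h\|\,\frac{G_\phi(x,x+h)}{M(x,x+h)+\tau}\,1_{U_h}(x).$$
For $u\in[0,1]$ and $z\perp e$, write $x_j=z+(u+j)h$, $j\in\mathbb Z$. On $[x_j,x_{j+1}]$, let $\chi$ be $b(x_j)$ times a trapezoid of height one that vanishes at both ends. Let the widths of the sloping parts tend to zero.

For almost every $(u,z)$, all the $x_j$ are Lebesgue points of the restrictions of $A_\phi$ and $\pi_e$ to their line. Thus, for almost every $u$, dominated convergence in (A.2) yields
$$s\int_{e^\perp}\sum_j\Big[2b(x_j)G_\phi(x_j,x_{j+1})-b(x_j)^2\frac{M(x_j,x_{j+1})}{\|h\|}\Big]dz\le\|\phi\|_*^2 .$$
For $x_j\in U_h$, the bracket is at least $\|h\|G_\phi^2/(M+\tau)$, and otherwise it is zero. Integrate over $u$ and let $\tau\downarrow0$. $\square$

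**Proof of Lemma 3.** Choose $y\in f(I)$. Since the curve is connected and $\ell\le D/2$, it contains a point $y'$ with $\|y-y'\|=\ell$. Let $H$ be the hyperplane bisecting $y$ and $y'$. It is within $3\ell/2$ of every point of $f(I)$.

For $z\in\{y,y'\}$, let $a_z=\sup_I\|f-z\|$, so that $a_y\le\ell$ and $a_{y'}\le2\ell$. Apply (2) to $\psi\cdot(f-z)$, where $\psi$ runs through trapezoids of height one tending pointwise to $1_I$. Their total variation is at most two, so
$$E[\langle X-Y,Y-z\rangle;\,T\in I]\le\lambda(\ell+2a_z).$$
Because $z$ lies on the curve, the variable
$$\xi_z=\|X-z\|^2-\|X-Y\|^2=\|Y-z\|^2+2\langle X-Y,Y-z\rangle$$
is nonnegative. Therefore,
$$2\ell\operatorname{dist}(X,H)=|\xi_y-\xi_{y'}|\le\xi_y+\xi_{y'}.$$
The expectation of the right side over $\{T\in I\}$ is at most $5m\ell^2+16\lambda\ell$. $\square$

**Proof of Lemma 4.** Put $w_0=\min\{w,D\}$ and $\Lambda=c_0s\rho w^{d-1}w_0$, so that $\Lambda\ge\lambda$ and $\Lambda>0$.

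*Partitioning the curve.* We balance length against probability, in the manner of Birman and Solomyak [11]. Set $t_0=0$, and let $t_{j+1}$ be the smallest $t\in(t_j,L]$ with
$$(t-t_j)\,P\{t_j\le T\le t\}\ge\Lambda .$$
Stop at $t_k$ when there is no such $t$. The smallest value exists by right continuity, and the process ends because each step has length at least $\Lambda$. The intervals $I_j=[t_j,t_{j+1})$ for $j<k$ and $I_k=[t_k,L]$ satisfy
$$|I_j|\,P\{T\in I_j\}\le\Lambda. \tag{A.3}$$

Let $\varphi_j$ equal one at $t_j$ and zero at the other knots, and let it be linear between knots and constant on $I_k$. Then $\frac12\le\sum_j\varphi_j^2\le1$. On $I=[t_j,t_{j+1}]$, we have
$$\sum_i(\varphi_i')^2=\frac2{|I|^2},\qquad \frac\lambda{|I|}\le P\{T\in I\},\qquad \max_I\zeta^2\le2\min_I\zeta^2+2|I|\int_I(\zeta')^2 .$$
It follows that
$$\lambda\int_I\zeta^2\sum_i(\varphi_i')^2\le4E[\zeta(T)^2;T\in I]+4\lambda\int_I(\zeta')^2.$$
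Each parameter lies in at most two of these closed intervals. By the product rule,
$$\sum_j\|\zeta\varphi_j\|_*^2\le17\|\zeta\|_*^2. \tag{A.4}$$

*No arc dominates a small cube.* Fix a hole $B(x_0,\rho)$. Put $\delta_0=\delta(x_0)\ge2\rho$ and $B'=B(x_0,\rho/4)$, so that $\frac78\delta_0\le\delta\le\frac98\delta_0$ on $B'$. We claim that, for every cube $R\subset B'$ of diameter $w$ and every $j$,
$$|\{x\in R:t(x)\in I_j\}|\le|R|/20. \tag{A.5}$$

Choose $\beta\in(0,1/2]$, depending only on $d$, so that the $\beta w$-neighborhood of any hyperplane meets $R$ in volume at most $|R|/40$. Let $m=P\{T\in I_j\}$, and define a set $V$ as follows.

- If $m\le\Lambda/(\beta w_0)$, let $V$ be the set in (A.5).
- Otherwise, (A.3) allows us to apply Lemma 3 with $\ell=\Lambda/m<\beta w_0$. Let $V$ be the part of the set in (A.5) at distance at least $\beta w$ from $H$.

It suffices to prove that $|V|\le|R|/40$. For $0\le\theta\le\rho/(4\delta_0)\le1/8$, let $V_\theta$ be the image of $V$ under $x\mapsto(1-\theta)x+\theta\pi(x)$. This set lies in the hole. Moving a point toward its projection preserves its projection index, so $t(V_\theta)\subset I_j$. In the second case, $V_\theta$ stays at distance at least $\frac78\beta w-\frac3{16}\beta w\ge\beta w/2$ from $H$.

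Restrict $\theta$ to multiples of $2w/\delta_0$, which leaves at least $\rho/(8w)$ values. The bound on $m$ in the first case, and Lemma 3 with Markov's inequality in the second, give
$$P\Big\{X\in\bigcup_\theta V_\theta\Big\}\le\frac{22\Lambda}{\beta w_0}.$$
The map defining $V_\theta$ multiplies $\delta$ by $1-\theta$. Since $\delta\ge\frac78\delta_0$ on $R$ and varies there by at most $w$, the sets $V_\theta$ are disjoint. By (1), the map multiplies distances between points by at least $1-\theta$. So it is injective, $V_\theta$ is Borel, and $|V_\theta|\ge2^{-d}|V|$. Hence,
$$s\,\frac\rho{8w}\,2^{-d}|V|\le\frac{22\,c_0s\rho w^{d-1}}\beta .$$
This gives $|V|\le|R|/40$ when $c_0$ is small enough, and (A.5) follows.

*Moving the arcs independently.* For $a=(a_j)\in(\mathbb R^d)^{k+1}$, let $\phi_a=\sum_ja_j\zeta\varphi_j$. The condition $\int\langle f',\phi_a'\rangle=0$ defines a subspace of codimension at most one. Let $\Pi$ be the orthogonal projection onto it. Write
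$$A_{\phi_a}(x)=\langle a,\mathbf A(x)\rangle,\qquad G_{\phi_a}(x,y)=\langle a,\mathbf G(x,y)\rangle .$$
Inside a hole,
$$\mathbf A(x)=\big(\varphi_j(t(x))\,(x-\pi(x))\big)_j,\qquad \|\mathbf G(x,y)-\mathbf A(y)+\mathbf A(x)\|\le\|y-x\|.$$

Apply Lemma 2 with $U=\bigcup_iB_i$, and sum over an orthonormal basis of the subspace. The right sides add up to at most the trace of the form $a\mapsto\|\phi_a\|_*^2$, which is at most $17d\|\zeta\|_*^2$ by (A.4). Integrating over $\|h\|\le w$ gives
$$s\sum_{i=1}^N\iint_{\Omega_i}\frac{\|\Pi\mathbf G\|^2}M\le C_d\,w^d\|\zeta\|_*^2, \tag{A.6}$$
where $\Omega_i=\{(x,y):x\in B_i',\ \|y-x\|\le w\}$.

We bound each integral from below, using the notation of the previous step. Draw $x_1,x_2,x_3$ independently and uniformly from a cube $R\subset B'$ of diameter $w$. By (A.5), with probability at least $1-9/20>1/2$, the indices $j$ of the intervals containing $t(x_1),t(x_2),t(x_3)$ differ pairwise by at least two. On this event, the vectors $\mathbf A_i=\mathbf A(x_i)$ are orthogonal and have norms at least $\delta_0/2$.

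The plane $\{\sum b_i\mathbf A_i:\sum b_i=0\}$ contains a nonzero vector fixed by $\Pi$. Normalize its coefficients so that $\sum b_i^2=1$. The vector has norm at least $\delta_0/2$ and equals $b_1\Pi(\mathbf A_1-\mathbf A_3)+b_2\Pi(\mathbf A_2-\mathbf A_3)$. Thus,
$$\|\Pi(\mathbf A_1-\mathbf A_3)\|+\|\Pi(\mathbf A_2-\mathbf A_3)\|\ge\delta_0/2 .$$
Taking expectations, we find that the average of $\|\Pi\mathbf G\|$ over $R\times R$ is at least $\delta_0/8-w\ge\delta_0/16$. The ball $B'$ contains at least $c_d(\rho/w)^d$ disjoint such cubes, so
$$\iint_\Omega\|\Pi\mathbf G\|\ge c_d\,\delta_0\rho^dw^d .$$

On the other hand, $\|\pi-x_0\|\le2\delta_0$ in the hole. For $\|h\|\le w$, this gives
$$\int_{B'}M(x,x+h)\,dx=\Big(\int_{B'+h}-\int_{B'}\Big)\langle\pi(x)-x_0,h\rangle\,dx\le C_d\,\delta_0\rho^{d-1}w^2 .$$
Hence $\iint_\Omega M\le C_d\delta_0\rho^{d-1}w^{d+2}$. By the Cauchy–Schwarz inequality, each integral in (A.6) is at least $c_d\delta_0\rho^{d+1}w^{d-2}\ge c_d\rho^{d+2}w^{d-2}$. The lemma follows. $\square$

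## APPENDIX B

**Proof of Theorems 1 and 2.** We first bound $\Delta^*(L)$ from below, and then bound the loss of locally optimal curves from above.

**Lower Bound.** We use a standard volume argument; compare [6]. Define $Z$ as in Section 2 under either condition. Choose finitely many disjoint closed cubes $R_i$, with $p\ge s_i>0$ on $R_i$, such that
$$Z':=\sum_is_i^{(d-1)/(d+1)}|R_i|\ge Z/2 .$$
Put $a_i=\eta s_i^{-1/(d+1)}$. For small $\eta$, the $2a_i$-neighborhoods of the cubes are disjoint. Let $l_i$ be the length that a given curve $f$ with $l(f)\le L$ spends in the $i$th neighborhood.

Cut the curve into arcs of length $a_i$, the last possibly shorter. At most $l_i/a_i+1$ of them come within $a_i$ of $R_i$. Thus $|R_i\cap\{\delta\le a_i\}|\le C_d(l_ia_i^{d-1}+a_i^d)$, and
$$\Delta(f)\ge\sum_is_ia_i^2\,|R_i\cap\{\delta>a_i\}|\ge\eta^2Z'-C_d\eta^{d+1}L-O(\eta^{d+2}).$$
Taking $\eta^{d-1}=Z'/(2C_dL)$, we obtain
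$$\liminf_{L\to\infty}L^{2/(d-1)}\Delta^*(L)\ge c_dZ^{(d+1)/(d-1)}. \tag{B.1}$$

**Preliminary Convergence.** From now on, consider any sequence of locally optimal curves with $L\to\infty$. All limits refer to this sequence.

Fix a ball $B(x_0,\rho)$ on which $p\ge s>0$. Fix $w\le c_0\rho$ so small that the conclusion of Lemma 4 fails for $N=1$ and $\zeta=1$. By (4), $\lambda/\min\{w,D\}\to0$. So the ball is eventually not a hole, that is, $\delta(x_0)<2\rho$.

The radius can be taken arbitrarily small, such centers are dense in the support, and $\delta$ is 1-Lipschitz. Hence $\delta\to0$ uniformly on compact subsets of the support. By (4) and dominated convergence,
$$\Delta(f)\to0,\qquad\lambda L\to0,\qquad\liminf D>0. \tag{B.2}$$

**Upper Bound under (A).** In this part, constants $C$ depend only on $p$. Let $s=\min_i\min_{K_i}h_i$, and put
$$\eta=\max\{\lambda^{1/(d+1)},L^{-1/(d-1)}\},\qquad S=\Delta(f)+\sum_i\int_{\partial K_i}\delta^2,$$
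where the integrals are with respect to surface measure. We may assume that $\delta\le\min\{1,D\}$ on the support.

Let $\Psi$ be smooth and convex, with $\|\nabla\Psi\|\le b$ on the support. Equation (2) with $\phi=\nabla\Psi\circ f$ gives
$$\lambda\int_0^L\langle f',\nabla^2\Psi(f)f'\rangle\,dt+E\langle X-Y,\nabla\Psi(X)-\nabla\Psi(Y)\rangle=\frac12\int\langle\nabla\delta^2,\nabla\Psi\rangle\,p\le CbS. \tag{B.3}$$
For the inequality, integrate by parts on each $K_i$ and discard the nonpositive term containing the Laplacian of $\Psi$. In particular, $\Psi(x)=\|x\|^2/2$ yields
$$\lambda L\le CS. \tag{B.4}$$

We show next that $S\le C\eta^2$. By convexity, there is a $\gamma\in(0,1/4]$ such that $K_i\cap B(z,r/4)$ contains a ball of radius $\gamma r$ whenever $z\in K_i$ and $r\le1$. Fix $K=K_i$ and $r\ge r_s/\gamma$, and write $F_r=\{r<\delta\le2r\}$. If $K\cap F_r$ is nonempty, then $r\le\min\{1,D\}$.

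A maximal $r$-separated subset of $K\cap F_r$, with $N$ points, provides $N$ disjoint $(s,\gamma r)$-holes. By (5) with $\zeta=1$,
$$\int_{K\cap F_r}\delta^2\le CNr^{d+2}\le C(\eta/r)^{2+2/d}r^2. \tag{B.5}$$

Now perform the same construction on $\partial K\cap F_r$. The resulting holes project to points within $5r/2$ of $\partial K$. The signed distance to $\partial K$, taken negative inside $K$, is convex and 1-Lipschitz. Mollify it to obtain a smooth function $u$ with the same two properties and uniform error at most $r/2$. Then
$$\zeta=\min\{1,(4-|u\circ f|/r)_+\}$$
is admissible in (5).

Choose a smooth convex $\psi$ on $\mathbb R$ with $0\le\psi'\le12r$ and with $\psi''=1$ on $[-5r,5r]$. Apply (B.3) to $\Psi=\psi\circ u$. Its first term is at least $\lambda r^2\int(\zeta')^2$. By convexity of $u$, the variable in its second term is at least
$$\big(u(X)-u(Y)\big)\big(\psi'(u(X))-\psi'(u(Y))\big).$$
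This product is nonnegative, and it is at least $r^2$ if $|u(Y)|\le4r$ and $|u(X)|\ge5r$. Consequently,
$$\|\zeta\|_*^2\le P\{|u(X)|<5r\}+CS/r\le C(r+S/r).$$
A ball of radius $r$ meets $\partial K$ in surface measure at most $C_dr^{d-1}$. So (5) gives
$$\int_{\partial K\cap F_r}\delta^2\le CNr^{d+1}\le C(\eta/r)^{2+2/d}(r^2+S). \tag{B.6}$$

Sum (B.5) and (B.6) over the sets $K_i$ and over $r=2^j\alpha\eta$, $j\ge0$, where $\alpha$ is a large constant. Including the region $\{\delta\le\alpha\eta\}$, we obtain
$$S\le C\alpha^2\eta^2+C\alpha^{-2-2/d}S .$$
For $\alpha$ large enough, the last term is absorbed, and $S\le C\eta^2$. If $\eta^{d+1}=\lambda$, then (B.4) gives $\eta^{d-1}\le C/L$. Otherwise, $\eta^{d-1}=1/L$. In both cases,
$$\Delta(f)\le S\le CL^{-2/(d-1)}. \tag{B.7}$$

**Upper Bound under (B).** We need a weighted estimate.

**Lemma 5.** *Suppose that, along the sequence, positive numbers $\eta\to0$ satisfy $\lambda\le\eta^{d+1}$ and $\lambda L=O(\eta^2)$. Let $W\ge0$ be polynomially bounded and almost everywhere continuous. Then*
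$$\limsup\eta^{-2}E[\delta(X)^2W(X)]\le C_1\int Wq,$$
*where $C_1$ depends only on $d$.*

**Proof.** Choose $m\ge1$ such that $W$ and $\|\nabla\log p\|$ are $O((1+\|x\|)^m)$. Let $b=\eta^{1/(5(d+4))}$, and let $U$ be the closed ball about the origin of radius $b^{-1/(m+d+2)}$. By (4) and the moment assumption,
$$|U|\sup_U(1+W)(1+\delta^2)=O(1/b),\qquad E\big[(1+W)(1+\delta^2);\,X\notin\tfrac12U\big]=O(\eta^3). \tag{B.8}$$
Also, $p(y)/p(x)\to1$ uniformly for $x\in U$ and $\|y-x\|$ at most a fixed multiple of $b$. Finally, since $d\ge2$,
$$s\ge\tfrac12\eta^{9/4}\quad\text{implies}\quad r_s=O(\eta^{1/4})=o(b). \tag{B.9}$$
By (B.2), we have $b\le D$ eventually.

*Distant points have small density.* Let $F=\{x\in U:\delta(x)\ge2b\}$. We claim that eventually $p\le\eta^{9/4}$ on $F$. Otherwise, along a subsequence, $p$ attains a maximum $s>\eta^{9/4}$ over $F$ at a point $x_0$. Then $B=B(x_0,b)$ is an $(s/2,b)$-hole. Put
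$$\zeta=\big(1-\operatorname{dist}(f,\pi(B))/b\big)_+ .$$

Suppose that $z\in\frac12U$ and $\zeta(t(z))>0$. We check that $z$ is within $6b$ of $F$. This is clear if $\delta(z)\ge2b$. If not, $z$ is within $3b$ of $\pi(x)$ for some $x\in B$. When $\delta(x)<2b$, it follows that $\|z-x_0\|\le6b$. When $\delta(x)\ge2b$, consider the point of the segment $[x,\pi(x)]$ at distance $2b$ from $\pi(x)$. It has $\delta=2b$ and is within $5b$ of $z$, so it belongs to $F$.

Thus $p(z)\le2s$ for all such $z$, and
$$\|\zeta\|_*^2\le2s|U|+O(\eta^3)+\lambda L/b^2=O(s\,\eta^{-1/4}b^{-2}).$$
Now (5) with $N=1$ and (B.9) give $b^{d+4}=O(\eta^{1/4})$. This contradicts $b^{d+4}=\eta^{1/5}$ and proves the claim.

Let $U_0=U\cap\{p>\eta^{9/4}\}$. By the claim and (B.8),
$$\delta<2b\ \text{ on }U_0,\qquad E\big[(1+W)(1+\delta^2);\,X\notin U_0\big]=o(\eta^2). \tag{B.10}$$

*The remaining points.* Consider the cubes $R$ of a grid of side $b$ that meet $U_0$. For each, choose $x_R\in R\cap U_0$ and put $s_R=p(x_R)/2$. On the $10b$-neighborhood $R^+$ of $R$, we have $s_R\le p\le4s_R$. Let
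$$\zeta_R=\min\{1,(7-\operatorname{dist}(f,R)/b)_+\}.$$

For $2r_{s_R}\le r\le2b$, the points of a maximal $r$-separated subset of $R\cap\{r<\delta\le2r\}$ are centers of disjoint $(s_R,r/2)$-holes. These holes project within $6b$ of $R$. By (5),
$$E[\delta^2;\,X\in R,\ r<\delta\le2r]\le C_d\,r_{s_R}^2(r_{s_R}/r)^{2/d}\|\zeta_R\|_*^2 .$$
Summing over dyadic $r$ and adding the region $\{\delta\le2r_{s_R}\}$ gives
$$E[\delta^2;\,X\in R\cap U_0]\le C_d\,r_{s_R}^2\big(s_Rb^d+\|\zeta_R\|_*^2\big). \tag{B.11}$$

If $\zeta_R(T)>0$ and $\delta(X)<2b$, then $X\in R^+$. Hence $\|\zeta_R\|_*^2\le C_ds_Rb^d+e_R$, where
$$e_R=P\{\delta(X)\ge2b,\ Y\in R^+\}+\lambda b^{-2}\,|\{t:f(t)\in R^+\}| .$$
The sets $R^+$ have bounded overlap, so (B.10) and $\lambda L=O(\eta^2)$ give $\sum_Re_R=O(\eta^2b^{-2})$.

Multiply (B.11) by $\sup_RW$, which is $O(1/b)$, and sum over $R$. By (B.9), the terms containing $e_R$ contribute $O(\eta^{5/2}b^{-3})=o(\eta^2)$. The other terms contribute at most
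$$C_d\,\eta^2\int q(x)\sup_{\|y-x\|\le\sqrt d\,b}W(y)\,dx .$$
The integral tends to $\int Wq$ by dominated convergence. Together with (B.10), this proves the lemma. $\square$

Fix $a\in\mathbb R^d$. Let $W(x)=\langle a-x,\nabla\log q(x)\rangle_+$, taken to be zero on the exceptional null set, and let $J=\int Wq\ge dZ$. By (3), integration by parts, and $(d+1)/(d-1)\le3$,
$$\lambda L\le E\langle X-Y,X-a\rangle=\frac12\int\delta^2\big(\langle a-x,\nabla p\rangle-d\cdot p\big)\,dx\le\frac32E[\delta(X)^2W(X)]. \tag{B.12}$$
Put $\Gamma=2C_1J$ and
$$\eta=\max\big\{(\Gamma/L)^{1/(d-1)},\ (\lambda L/\Gamma)^{1/2}\big\}.$$
Then $\eta\to0$ by (B.2). Moreover, $\lambda L\le\Gamma\eta^2$ and $\lambda\le\Gamma\eta^2/L\le\eta^{d+1}$, so Lemma 5 applies. With (B.12), it shows that eventually $\lambda L<\Gamma\eta^2$. The maximum defining $\eta$ is then attained by its first entry.

Applying Lemma 5 once more, with weight one, gives
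$$\limsup L^{2/(d-1)}\Delta(f)\le C_1Z\,(2C_1J)^{2/(d-1)} .$$
The sequence and the point $a$ were arbitrary, so
$$\limsup_{L\to\infty}L^{2/(d-1)}\overline\Delta(L)\le C_d\,Z^{(d+1)/(d-1)}\kappa(p)^{2/(d-1)}. \tag{B.13}$$

**Combining the Bounds.** Theorem 2 follows from (B.1) and (B.13). Bounds (B.1), (B.7), and (B.13) prove Theorem 1 for all $L$ above some $L_0$. For $L\le L_0$, we have $\overline\Delta(L)\le\sigma^2$ by (4), while $\Delta^*(L)\ge\Delta^*(L_0)>0$. Enlarging $C$ completes the proof. $\square$

**Proof of Corollary 1.** Small translations of $f_n$ are admissible competitors, so the sample mean equals the mean of the projected sample points. Hence $f_n$ lies within distance $L$ of the sample mean. With probability one, the $f_n$ and their competitors therefore eventually lie in a fixed closed ball.

The curves of length at most $L$ in this ball form a compact set under $d_F$. The squared distances from a point $x$ to two such curves $f,g$ differ by at most a constant times $(1+\|x\|)\,d_F(f,g)$. Finite nets and the strong law of large numbers show that $\Delta_n\to\Delta$ uniformly on this set, with probability one.

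Let $f$ be the limit of a subsequence of $(f_n)$, and let $g$ satisfy $l(g)\le L$ and $d_F(f,g)\le\varepsilon/2$. The polygonal lines $g_n\in\mathcal S_{k_n}$ inscribed in $g$ at equal steps of arc length converge to $g$. Along the subsequence, they are eventually admissible competitors for $f_n$. Passing to the limit gives $\Delta(f)\le\Delta(g)$.

Thus every limit point of $(f_n)$ is locally optimal, and $\limsup\Delta(f_n)\le\overline\Delta(L)\le C\Delta^*(L)$. $\square$
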